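# Sharp conditions for the moments of the kernel cross-periodogram

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence between two stationary time series of arbitrary objects can be measured by the Hilbert-Schmidt norm of their Kernel Cross-Spectral Density (KCSD) operator. Besserve, Logothetis and Schölkopf found the limit of the expected squared norm of the kernel periodogram, assuming absolutely summable fourth order cumulants. We determine how much dependence their formula tolerates. Cumulants in $\ell^{3/2}$ suffice at every frequency, and cumulants in $\ell^2$ suffice at almost every frequency. Both exponents are optimal, and between them we find the largest possible Hausdorff dimension of the exceptional set. For strongly mixing series we obtain necessary and sufficient rate conditions for Fourier moments of every order $p>2$. With bounded kernels, the formula is guaranteed at every frequency exactly when $n^2\alpha_n\to0$, almost everywhere exactly when $\sum\alpha_n<\infty$, and in mean over frequencies exactly when $n\alpha_n\to0$.

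## 1 Introduction

Positive definite kernels make spectral analysis available for time series of vectors, strings or graphs. Besserve, Logothetis and Schölkopf [1] based an independence test on this idea. Their central result (Theorem 6 of [1]) gives the bias of the squared norm of the kernel periodogram: for $\nu\not\equiv0 \pmod{1/2}$,

$$\lim_{T\to\infty}\mathbb E\|\mathbf P_{12}^T(\nu)\|_{HS}^2=\|\mathbf S_{12}(\nu)\|_{HS}^2+\operatorname{Tr}\mathbf S_{11}(\nu)\operatorname{Tr}\mathbf S_{22}(\nu).\tag{1}$$

It requires weighted summability of the covariances and absolute summability of the fourth order cumulants.

Cumulant summability is the classical hypothesis for such statements [2], and Panaretos and Tavakoli [3] use it for the periodogram in function spaces. Other approaches impose linear structure [4] or summable dependence coefficients [5]. Under strong mixing, moment inequalities for partial sums [6, 7, 8] control the $p$-th moment of a bounded scalar series when $\alpha(n)$ decays roughly like $n^{-p/2}$. These inequalities treat all frequencies alike.

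Much less is needed at a typical frequency if one asks only for convergence in law. Peligrad and Wu [9], and Cerovecki and Hörmann [10] in Hilbert spaces, proved that the Fourier transform of a purely non-deterministic series is asymptotically Gaussian at almost every frequency, with convergence of second moments. However, (1) is a fourth moment of this transform, and we will see that it can fail at every frequency under their hypotheses.

In this paper we find the conditions that (1) needs. Either entry in a row of the following table is sufficient. The frequencies $0$ and $1/2$ are always excluded.

| Formula (1) holds | Cumulants (continuous spectra) | Mixing (bounded kernels) |
|---|---|---|
| at every frequency | $\ell^{3/2}$ | $n^2\alpha_n\to0$ |
| outside a set of zero $s$-dimensional Hausdorff measure, $0<s\le1$ | $\ell^{(3-s)/(2-s)}$ | $\sum n^{1-s}\alpha_n<\infty$ |
| almost everywhere | $\ell^2$ | $\sum\alpha_n<\infty$ |
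| in $L^1(d\nu)$ | | $n\alpha_n\to0$ |

The cumulant column is Theorem 2, which contains Theorem 6 of [1]. The mixing column is a special case of Theorem 3, which also covers unbounded kernels and all moments. Section 4 shows that every cumulant exponent is optimal and every mixing condition is necessary. The sufficiency of the first mixing condition is close to known results for scalar series [6, 7, 8]. To our knowledge the other rows are new.

The main observation is that the large sieve bounds the dependence between two blocks at $n$ frequencies together, at the cost usually paid for a single frequency. We combine it with two classical devices: the induction on doubling blocks of Doob and Ibragimov, and Bernstein's blocking argument. The series criteria are modelled on the theorems of Khintchine and Jarník (see [11]).

## 2 Background and notations

**Kernel Cross-Spectral Density operator**

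Let $(X_1(t),X_2(t))_{t\in\mathbb Z}$ be strictly stationary. Let $k_1,k_2$ be real positive definite kernels with separable Reproducing Kernel Hilbert Spaces $\mathcal H_1,\mathcal H_2$, complexified when needed. Put

$$Z_i(t)=k_i(\cdot,X_i(t))-\mathbb E\,k_i(\cdot,X_i(t)),\qquad Z=(Z_1,Z_2),\qquad \mathbf C(h)=\mathbb E\,Z(h)\otimes Z(0)^*.$$

We write $e(x)=e^{2\pi ix}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbb T^\circ=\mathbb T\setminus\{0,1/2\}$. On $\mathbb T$, $|x|$ is the distance to $0$. A spectral density is a function $\mathbf S$, integrable in the trace norm $\|\cdot\|_1$, with $\mathbf C(h)=\int\mathbf S(\nu)e(h\nu)\,d\nu$. Blocks are denoted by $\mathbf C_{ij}$ and $\mathbf S_{ij}$, and $\mathbf S_{12}$ is the KCSD.

A point $\nu$ is a Lebesgue point of a Banach-valued function $f$ if $r^{-1}\int_{|\theta-\nu|\le r}\|f(\theta)-f(\nu)\|\,d\theta\to0$ as $r\to0$. Almost every point is a Lebesgue point of a Bochner integrable function. The letters $C,c$ denote positive constants that may change from line to line.

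**Kernel periodogram**

A taper is a real function $w$ of bounded variation on $[0,1]$ with $\int w^2=1$. Define

$$F_T^w(\nu)=T^{-1/2}\sum_{t=1}^Tw(t/T)Z(t)e(-t\nu)=(F_1,F_2),\qquad \mathbf P_{12}^{T,w}(\nu)=F_1\otimes F_2^*.$$

We omit $w$ when only one taper is involved. For an integer interval $I$, put $D_I(\nu)=\sum_{t\in I}Z(t)e(-t\nu)$. The law of $\|D_I(\nu)\|$ is invariant under translations of $I$.

**Sums over frequency arcs**

For $f\ge0$ on $\mathbb T$, let

$$\mathcal A_n(f)=\sum_{j=0}^{n-1}\ \sup_{j/n\le\nu<(j+1)/n}f(\nu).$$

Then $\sup f\le\mathcal A_n(f)$ and $\int f\le\mathcal A_n(f)/n$. Also, $\{f>\delta\}$ is covered by at most $\mathcal A_n(f)/\delta$ arcs of length $1/n$. Write $\mathscr H^s$ for Hausdorff measure. For $s>0$ and $n_k\to\infty$, these covers give

$$\sum_kn_k^{-s}\mathcal A_{n_k}(f_k)<\infty\quad\Longrightarrow\quad f_k\to0\text{ outside an }\mathscr H^s\text{-null set}.\tag{2}$$

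The large sieve inequality [12] states that $\sum_j|\sum_tx_te(-t\nu_j)|^2\le(N+\delta^{-1})\sum_t|x_t|^2$ when $t$ runs over $N$ consecutive integers and the $\nu_j\in\mathbb T$ are $\delta$-separated. It extends coordinatewise to Hilbert spaces. Any choice of one point per arc splits into three $1/n$-separated families, so

$$\mathcal A_n\Big(\big\|\sum_tx_te(-t\,\cdot)\big\|^2\Big)\le3(N+n)\sum_t\|x_t\|^2.\tag{3}$$

**Strong mixing**

The mixing coefficient of two $\sigma$-fields is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over their events. We write $\alpha(n)$ for the coefficient of $\sigma(Z(t),t\le0)$ and $\sigma(Z(t),t\ge n)$. For $\xi\ge0$, let $Q_\xi(u)=\inf\{x\ge0:\mathbb P(\xi>x)\le u\}$.

Merlevède, Peligrad and Utev [13] extended Rio's covariance inequality to separable real Hilbert spaces. If $\sigma(U)$ and $\sigma(V)$ have mixing coefficient $\alpha$, then

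$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\int_0^\alpha Q_{\|U\|}(u)Q_{\|V\|}(u)\,du,\tag{4}$$

where $C$ is an absolute constant.

## 3 Statistical properties of the kernel periodogram

**Second order terms**

The terms on the right of (1) come from a standard property of approximate identities.

**Lemma 1.** *Let $w,v$ be tapers, let $W_T(x)=\sum_{t=1}^Tw(t/T)e(-tx)$, and define $V_T$ likewise. If $\nu\in\mathbb T^\circ$ is a Lebesgue point of a Bochner integrable $f$, then in norm*

$$\frac1T\int W_T(\nu-\theta)\overline{V_T(\nu-\theta)}f(\theta)\,d\theta\to\langle w,v\rangle f(\nu),\qquad \frac1T\int W_T(\nu-\theta)\overline{V_T(-\nu-\theta)}f(\theta)\,d\theta\to0.$$

*Proof.* Abel summation gives $|W_T(x)|+|V_T(x)|\le C\min(T,|x|^{-1})$. The first kernel is therefore bounded by $CT(1+T|\nu-\theta|)^{-2}$. Its integral is a Riemann sum for $\langle w,v\rangle=\int wv$, which gives the first limit. The second kernel is bounded uniformly in $T$ and $\theta$, because $|\nu-\theta|+|\nu+\theta|\ge|2\nu|>0$. It tends to zero for $\theta\ne\pm\nu$, and dominated convergence applies. $\square$

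For $f=\mathbf S$, the two integrals are the covariance $\mathbb E\,F_T^w\otimes(F_T^v)^*$ and the pseudo-covariance $\mathbb E\,F_T^w\otimes(\overline{F_T^v})^*$. Taking $f=\mathbf S_{12}$ shows that Theorems 5 and 7 and Corollary 8 of [1] hold at Lebesgue points without any cumulant assumption. The difficulty lies in (1).

**Non-summable fourth order cumulants**

Suppose $\mathbb E\|Z(0)\|^4<\infty$. Let $\kappa(\tau)$, $\tau\in\mathbb Z^3$, be the trace of the quadricumulant operator of [1]. Following Lemma 3 there, we may define it by

$$\begin{aligned}\mathbb E\langle Z_1(t_1),Z_1(t_3)\rangle\langle Z_2(t_2),Z_2(t_4)\rangle={}&\kappa(\tau)+\langle\mathbf C_{12}(t_1-t_2),\mathbf C_{12}(t_3-t_4)\rangle_{HS}\\&+\operatorname{Tr}\mathbf C_{11}(t_1-t_3)\operatorname{Tr}\mathbf C_{22}(t_2-t_4)\\&+\langle\mathbf C_{12}(t_1-t_4),\mathbf C_{12}(t_3-t_2)\rangle_{HS},\end{aligned}\tag{5}$$

where $\tau_i=t_i-t_4$.

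**Theorem 2.** *Assume that $\mathbf C_{12}$, $\operatorname{Tr}\mathbf C_{11}$ and $\operatorname{Tr}\mathbf C_{22}$ are the Fourier coefficients of integrable functions $\mathbf S_{12}$ (in Hilbert-Schmidt norm), $\operatorname{Tr}\mathbf S_{11}$ and $\operatorname{Tr}\mathbf S_{22}$. Let $L$ be the set of their common Lebesgue points in $\mathbb T^\circ$, and fix a taper.*

1. *If $\kappa\in\ell^{3/2}(\mathbb Z^3)$, then (1) holds at every $\nu\in L$.*
2. *If $\kappa\in\ell^q(\mathbb Z^3)$ with $3/2<q\le2$, then (1) holds on $L$ outside an $\mathscr H^s$-null set, where $s=(2q-3)/(q-1)$. In particular, it holds almost everywhere if $\kappa\in\ell^2$.*

The proof is in the supplementary information. Under the assumptions of [1], the three functions are continuous, so $L=\mathbb T^\circ$, and $\kappa\in\ell^1\subset\ell^{3/2}$.

**Moments of all orders under strong mixing**

Fix $p>2$, a nonincreasing sequence $\alpha_n\in[0,1]$ tending to zero, and a nonincreasing function $Q:(0,1]\to(0,\infty)$ with $\int Q^p<\infty$. Let $\mathcal M(\alpha,Q)$ be the class of series with $\alpha(n)\le\alpha_n$ for all $n\ge1$ and $Q_{\|Z(0)\|}\le Q$. Set

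$$a_n=\int_0^{\alpha_n}Q(u)^p\,du.$$

For bounded kernels $Q$ can be taken constant, and $a_n$ is then proportional to $\alpha_n$.

Let $(G^w(\nu))_w$ be jointly circular centered Gaussian elements with $\mathbb E\,G^w\otimes(G^v)^*=\langle w,v\rangle\mathbf S(\nu)$. We study the convergence

$$\mathbb E\,g\big(F_T^{w_1}(\nu),\dots,F_T^{w_d}(\nu)\big)\to\mathbb E\,g\big(G^{w_1}(\nu),\dots,G^{w_d}(\nu)\big)\tag{6}$$

for all finite families of tapers and all continuous $g$ with $|g(x)|\le C(1+\|x\|^p)$.

**Theorem 3.** *Under each condition below, every series in $\mathcal M(\alpha,Q)$ has a spectral density and satisfies the stated conclusion.*

1. *If $n^{p/2}a_n\to0$, then (6) holds at every $\nu\in\mathbb T^\circ$.*
2. *If $0<s\le1$ and $\sum_nn^{p/2-1-s}a_n<\infty$, then (6) holds outside an $\mathscr H^s$-null set, which does not depend on $g$ or the tapers.*
3. *If $n^{p/2-1}a_n\to0$, then (6) holds in $L^1(d\nu)$.*

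*Conversely, if one of these conditions fails, its conclusion fails for some series in $\mathcal M(\alpha,Q)$. This happens already for $w=1$ and the moment $\mathbb E\|\mathbf P_{12}^T(\nu)\|_{HS}^{p/2}$.*

For $p=4$ this moment is the one in (1). The converse is proved in Section 4. Sufficiency rests on the following estimate.

**Lemma 4.** *[Decorrelation at $n$ frequencies] Let $Z\in\mathcal M(\alpha,Q)$, and let $I,J$ be intervals of at most $n$ integers with $\min J-\max I\ge l\ge1$. Then*

$$\mathcal A_n\big(|\operatorname{Cov}(\|D_I\|^{p-1},\|D_J\|)|\big)\le Cn^pa_l,\qquad\mathcal A_n\big(\|\mathbb E\,D_J\otimes D_I^*\|_1\big)\le Cn^2a_l.$$

*Proof.* Put $A_I=(n^{-1}\sum_{t\in I}\|Z(t)\|^2)^{1/2}$, so that $A_I^p\le n^{-1}\sum_{t\in I}\|Z(t)\|^p$. The functional

$$\xi\mapsto\int_0^xQ_\xi=\inf_{b\ge0}\{bx+\mathbb E(\xi-b)_+\}$$

is monotone, positively homogeneous and subadditive. Hence $\int_0^xQ_{A_I}^p\le\int_0^xQ^p$. The same holds with exponent $2$, and for $J$.

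Choose one point $\nu_j$ in each arc. By (3), $\sum_j\|D_I(\nu_j)\|^2\le6n^2A_I^2$. Let $U=(\pm\|D_I(\nu_j)\|^{p-1})_j$ and $V=(\|D_J(\nu_j)\|)_j$, where the signs are those of the covariances. Since $p-1\ge1$, their Euclidean norms satisfy

$$\|U\|\le(\sqrt6\,nA_I)^{p-1},\qquad\|V\|\le\sqrt6\,nA_J.$$

Now (4) and Hölder's inequality give the first bound.

For the second, polar decomposition provides deterministic contractions $B_j$ with

$$\|\mathbb E\,D_J(\nu_j)\otimes D_I(\nu_j)^*\|_1=\mathbb E\operatorname{Re}\langle B_jD_J(\nu_j),D_I(\nu_j)\rangle.$$

Apply (4) to the centered vectors $(D_I(\nu_j))_j$ and $(B_jD_J(\nu_j))_j$, and use $Q^2\le Q(1)^{2-p}Q^p$. $\square$

The second bound controls the spectral density.

**Lemma 5.** *Let $Z\in\mathcal M(\alpha,Q)$ and $a_n=O(n^{-\gamma})$ with $\gamma>0$. Then $\mathbf S$ exists, and $\|\mathbf S\|_1\in L^q$ whenever $0\le1-1/q<\gamma$. If $\gamma>1$, then $\mathbf S$ is continuous. If $\gamma\le1$, a version of $\mathbf S$ has Lebesgue points outside a set of Hausdorff dimension at most $1-\gamma$.*

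The first bound controls an induction on the length of the record. Fix an integer $r\ge1$ such that

$$\rho:=2^{1/p-1/2}+2^{-r/2}<1.$$

Set $n_k=1$ for $k\le0$ and $n_{k+1}=2n_k+n_{k-r}$ for $k\ge0$. Thus $2\le n_{k+1}/n_k\le3$ for $k\ge0$. Let $I_k$ and $J_k$ be the first and last $n_k$ integers of $[1,n_{k+1}]$, and put

$$x_k=n_k^{-1/2}\|D_{I_k}(\nu)\|,\qquad y_k=n_k^{-1/2}\|D_{J_k}(\nu)\|,\qquad\varepsilon_k(\nu)=|\operatorname{Cov}(x_k^{p-1},y_k)|.$$

Lemma 4 gives, for $k\ge r$,

$$\mathcal A_{n_k}(\varepsilon_k)\le Cn_{k-r}^{p/2}\,a_{n_{k-r}}.\tag{7}$$

Finally, let $\sigma(\nu)^2=\sup_nn^{-1}\mathbb E\|D_{[1,n]}(\nu)\|^2$.

**Proposition 6.** *Let $Z\in\mathcal M(\alpha,Q)$ have a spectral density. Let $m$ be a probability measure carried by its Lebesgue points in $\mathbb T^\circ$, with $\sigma\in L^p(m)$.*

*(a) If $\sup_k\int\mathbb Ex_k^p\,dm<\infty$, then (6) holds in $L^1(m)$ for bounded continuous $g$.*

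*(b) If $\int\varepsilon_k\,dm\to0$, then (6) holds in $L^1(m)$ for all continuous $g$ of growth at most $p$.*

Lemma 5 and Proposition 6 are proved in the supplementary information.

*Proof of sufficiency in Theorem 3.* By Lemma 1, $\sigma(\nu)<\infty$ at each Lebesgue point $\nu\in\mathbb T^\circ$. Proposition 6(b) with $m=\delta_\nu$ therefore gives (6) at every such point where $\varepsilon_k(\nu)\to0$.

In case 1, $\mathbf S$ is continuous by Lemma 5, and $\sup\varepsilon_k\to0$ by (7).

In case 2, monotonicity of $a_n$ gives $a_n=O(n^{-(p/2-s)})$ and $\sum_kn_k^{p/2-s}a_{n_k}<\infty$. The non-Lebesgue points have dimension at most $\max(0,s+1-p/2)<s$. By (7) and (2), $\varepsilon_k\to0$ outside an $\mathscr H^s$-null set.

In case 3, take $m$ to be Lebesgue measure. Then $\int\varepsilon_k\to0$ by (7). Since $1-2/p<p/2-1$, Lemma 5 gives $\operatorname{Tr}\mathbf S\in L^{p/2}$. The function $\sigma^2$ is the supremum of the Fejér means of $\operatorname{Tr}\mathbf S$, so it lies in $L^{p/2}$ by the Hardy-Littlewood maximal theorem. Proposition 6(b) applies. $\square$

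**Unbiased estimation from one trial**

Corollary 8 of [1] removes the bias in (1) by using two independent trials. Orthogonal tapers, as in Thomson's multitaper method [14], achieve this with one trial.

**Corollary 7.** *Take $p=4$. Under any of the three conditions of Theorem 3, and in the corresponding sense,*

$$\mathbb E\big\langle\mathbf P_{12}^{T,w}(\nu),\mathbf P_{12}^{T,v}(\nu)\big\rangle_{HS}\to\|\mathbf S_{12}(\nu)\|_{HS}^2+\langle w,v\rangle^2\operatorname{Tr}\mathbf S_{11}(\nu)\operatorname{Tr}\mathbf S_{22}(\nu).$$

*Proof.* The scalar product is a continuous function of $(F_T^w,F_T^v)$ of growth four. In orthonormal bases, the moment formula for circular Gaussian variables gives

$$\mathbb E\,G_{1i}^w\,\overline{G_{2j}^w}\,\overline{G_{1i}^v}\,G_{2j}^v=|(\mathbf S_{12})_{ij}|^2+\langle w,v\rangle^2(\mathbf S_{11})_{ii}(\mathbf S_{22})_{jj}.$$

Sum over $i$ and $j$. $\square$

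## 4 Examples

We now show that the conditions of Section 3 are sharp. Long rare stretches of dependence are a familiar source of counterexamples for mixing sequences [15]. Here each stretch oscillates, and we choose the law of its frequency at each time scale.

A *burst* of level $k\ge1$ covers $2^k$ consecutive times and has waveform $\cos2\pi(\theta t+\varphi)$. Bursts form a Poisson process. At each starting time, bursts of level $k$ occur with mean number $2^{-k}\lambda_k$, where $\sum\lambda_k<\infty$. Their frequencies $\theta$ have law $\mu_k$, and their phases $\varphi$ are independent and uniform on $\mathbb T$. The uniform phases make the resulting series stationary and centered.

Throughout this section $w=1$. If $T=2^{k-1}$, the mean number of level $k$ bursts covering $[1,T]$ is at least $\lambda_k/2$. If also $|\theta-\nu|\le2^{-k}$, then

$$\Big|\int_0^1e(-\varphi)\,T^{-1/2}\sum_{t=1}^T\cos2\pi(\theta t+\varphi)\,e(-t\nu)\,d\varphi\Big|=\frac{\big|\sum_{t=1}^Te(t(\theta-\nu))\big|}{2\sqrt T}\ge\frac{\sqrt T}{\pi}.\tag{8}$$

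We also use the mass transference principle of Beresnevich and Velani [11, Theorem 2]. Let $0<s<1$ and consider arcs with radii $r_i\to0$. Suppose almost every point belongs to infinitely many of the concentric arcs with radii $r_i^s$. Then the set of points belonging to infinitely many of the original arcs has infinite $\mathscr H^s$-measure.

**Superposed bursts**

**Proposition 8.** *For each $q>3/2$ there is a scalar series $X_1=X_2=Y$, with linear kernels, finite moments of all orders, summable covariances and $\kappa\in\ell^q$, with the following property. If $q\le2$, then (1) fails on a set of Hausdorff dimension exactly $(2q-3)/(q-1)$. If $q>2$, then $Y$ is uncorrelated and (1) fails at every $\nu\in\mathbb T^\circ$.*

*Proof.* Put $q'=q/(q-1)$ and $s=3-q'$. Let $N_k=\lceil2^{ks}k^{-2q'}\rceil$ if $q\le2$, and $N_k=2^k$ if $q>2$. Take $\mu_k$ uniform on the grid $\{j/N_k\}$ and $\lambda_k=N_k4^{-k}$. Let $Y(t)$ be the sum of the waveforms of all bursts covering $t$. Its modulus is bounded by a Poisson variable.

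By Campbell's formula, a joint cumulant of $Y$ is the integral of the corresponding product of values of one burst. The contribution of level $k$ to $\mathbf C(h)$ is at most $\lambda_k$ in modulus, and vanishes unless $|h|<2^k$ and $N_k\mid h$. Thus $\sum_h|\mathbf C(h)|\le C\sum_k2^{-k}$, and $Y$ is uncorrelated when $N_k=2^k$.

The contribution of level $k$ to $\kappa(\tau)$ is also at most $\lambda_k$ in modulus. Integrating over $\varphi$ and $\theta$ shows that it vanishes unless $|\tau|_\infty<2^k$ and $N_k$ divides one of the numbers $\pm\tau_1\pm\tau_2\pm\tau_3$. Hence

$$\|\kappa\|_{\ell^q}\le C\sum_k\lambda_k(8^k/N_k)^{1/q}=C\sum_k(N_k2^{-ks})^{1/q'}<\infty,$$

where we used $s>1$ in the case $q>2$.

By Lemma 1, (1) holds at $\nu\in\mathbb T^\circ$ exactly when $\operatorname{cum}(F_1,\overline{F_1},F_1,\overline{F_1})\to0$. This cumulant is the integral of the fourth power of the modulus of the transform of one burst. If $T=2^{k-1}$ and $\nu$ is within $2^{-k}$ of the $k$-th grid, (8) bounds it below by

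$$\frac{\lambda_k}{2N_k}\,\frac{T^2}{\pi^4}=\frac1{8\pi^4}.$$

So (1) fails whenever this occurs for infinitely many $k$. For $q>2$ it occurs for every $\nu$ and $k$. For $q\le2$ and $0<s'<s$, the arcs of radius $2^{-ks'}$ around the $k$-th grid cover $\mathbb T$ for all large $k$. Mass transference gives dimension at least $s$, and Theorem 2 gives the reverse inequality. $\square$

**Bursts with prescribed tails and mixing rates**

*Proof of necessity in Theorem 3.* Put $U_k=(\alpha_{2^{k+1}},\alpha_{2^k}]$ and $\lambda_k=|U_k|/3$. Give each burst of level $k$ an independent label $u$, uniform on $U_k$. Let $V_t$ be further independent variables, uniform on $[-1,1]$. Among the bursts covering $t$, select the one with the smallest label and set

$$Y(t)=Q(u)\operatorname{sign}\big(\cos2\pi(\theta t+\varphi)-V_t\big).$$

If no burst covers $t$, set $Y(t)=Q(1)\operatorname{sign}(V_t)$. Given the bursts, the mean of $Y(t)$ is $Q(u)\cos2\pi(\theta t+\varphi)$ in the first case and $0$ in the second.

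Take $X_1=X_2=Y/\sqrt2$ with linear kernels. Below, $F_T$ denotes the scalar transform of $Y$, so that $\|\mathbf P_{12}^T\|_{HS}^{p/2}=2^{-p/2}|F_T|^p$.

*The series belongs to the class.* The event $|Y(0)|>Q(u)$ requires a burst covering $0$ with label below $u$. Its probability is at most $u/3$, so $Q_{|Y(0)|}\le Q$.

The probability that some burst covers both $0$ and $n$ is at most $\sum_{2^k>n}\lambda_k\le\alpha_n/3$. Deleting all such bursts makes the past up to $0$ independent of the future from $n$. The deletion changes each of $\mathbb P(A\cap B)$, $\mathbb P(A)$ and $\mathbb P(B)$ by at most $\alpha_n/3$. Thus $\alpha(n)\le\alpha_n$.

*A lower bound.* Put $d_k=\int_{U_k}Q^p$ and $T=2^{k-1}$. The number of bursts of level at least $k$ meeting $[1,T]$ is Poisson with mean at most $2\sum\lambda_j<1$. Consider the event that there is exactly one, and that it has level $k$, covers $[1,T]$, has $|\theta-\nu|\le2^{-k}$ and has label in $du\subset U_k$. Its probability is at least $c\,\mu_k\{|\theta-\nu|\le2^{-k}\}\,du$.

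On this event that burst is selected throughout $[1,T]$, since lower levels have larger labels. By (8), the conditional mean of $|F_T(\nu)|$ is at least $Q(u)\sqrt T/\pi$. Jensen's inequality and $Q\ge Q(1)>0$ now give, for every $K\ge0$, all $k\ge k(K)$ and all $\nu$,

$$\mathbb E\big(|F_{2^{k-1}}(\nu)|-K\big)_+^p\ge c\,2^{kp/2}d_k\ \mu_k\{\theta:|\theta-\nu|\le2^{-k}\},\tag{9}$$

where $c$ depends only on $p$.

We have $a_{2^k}=\sum_{j\ge k}d_j$. For $b>0$ it follows that $n^ba_n$ is bounded, or tends to zero, exactly when $2^{kb}d_k$ does. Likewise $\sum n^{b-1}a_n$ and $\sum2^{kb}d_k$ converge together.

*Case 1.* Suppose $2^{kp/2}d_k\not\to0$. Fix any $\nu\in\mathbb T^\circ$ and take $\mu_k=\delta_\nu$. If $\mathbb E|F_T(\nu)|^p$ is unbounded, we are done. Otherwise (9) gives $a_n=O(n^{-p/2})$. Then $\mathbf S$ is continuous by Lemma 5, and $F_T(\nu)$ converges in law to its Gaussian limit $G(\nu)$ by Proposition 6(a). Combine (9) with

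$$x^p\ge(x\wedge K)^p+(x-K)_+^p\qquad(x\ge0),\tag{10}$$

and let $k\to\infty$ and then $K\to\infty$. This gives $\limsup_T\mathbb E|F_T(\nu)|^p>\mathbb E|G(\nu)|^p$.

*Case 2.* Suppose $\sum2^{k(p/2-s)}d_k=\infty$. Choose positive $\delta_k\to0$ with $\sum\delta_k2^{k(p/2-s)}d_k=\infty$, and put $N_k=\lfloor\delta_k2^{kp/2}d_k\rfloor$. Then $\sum N_k2^{-ks}=\infty$.

For $k=1,2,\dots$ in turn, lay $N_k$ closed arcs of radius $2^{-ks}$ end to end around $\mathbb T$. Every point is covered infinitely often. Let $\mu_k$ be uniform on the $N_k$ centers, and arbitrary if $N_k=0$. When $\nu$ is within $2^{-k}$ of one of these centers, the right side of (9) is at least $c/\delta_k$. Hence $\limsup_T\mathbb E|F_T(\nu)|^p=\infty$ at every frequency if $s=1$. If $s<1$, mass transference gives the same conclusion on a set of infinite $\mathscr H^s$-measure.

*Case 3.* Suppose $2^{k(p/2-1)}d_k\not\to0$, and take every $\mu_k$ to be Lebesgue measure. Then $Y$ is uncorrelated: distinct bursts have independent uniform phases, and within one burst $\int\cos(2\pi\theta h)\,d\theta=0$ for $h\ne0$. So its spectral density is constant.

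A strongly mixing series is ergodic and has trivial past tail field. By [9, Theorem 2.1], for any such centered square integrable series, $F_T(\nu)$ converges in law to $G(\nu)$ for almost every $\nu$. The right side of (9) is bounded below along a sequence of $k$ that does not depend on $\nu$. By (10), along that sequence,

$$\liminf\mathbb E|F_T(\nu)|^p\ge\mathbb E|G(\nu)|^p+c\quad\text{for almost every }\nu.$$

Convergence therefore fails even in measure. $\square$

When $Q$ is constant, $Y$ takes only two values. Up to scale, these examples can then be realized with any kernels that distinguish two inputs, including the Gaussian kernel used in [1]. Case 2 with $p=4$ and $s=1$ gives a binary, strongly mixing series for which (1) fails at every frequency, although the central limit theorems of [9, 10] apply to it.

## 5 Conclusion

The bias formula for the kernel periodogram holds well beyond summable cumulants. The optimal exponent is $3/2$ for all frequencies and $2$ for almost all frequencies. Under strong mixing, the single sequence $a_n$ decides whether moments of order $p$ converge everywhere, outside a set of given Hausdorff measure, or in mean. Discarding a null set of frequencies saves a full power of $n$ in the mixing rate. The same conditions give an asymptotically unbiased estimate of the squared KCSD norm from one trial.

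# Supplementary information

## Proof of Theorem 2

Extend $w$ by zero outside $(0,1]$. Expanding $\|\mathbf P_{12}^T\|_{HS}^2=\|F_1\|^2\|F_2\|^2$ with (5) gives

$$\mathbb E\|\mathbf P_{12}^T\|_{HS}^2=\|\mathbb EF_1\otimes F_2^*\|_{HS}^2+\mathbb E\|F_1\|^2\,\mathbb E\|F_2\|^2+\|\mathbb EF_1\otimes(\overline{F_2})^*\|_{HS}^2+R_T(\nu),$$

where

$$R_T(\nu)=\sum_\tau\Omega_T(\tau)\kappa(\tau)\,e\big(-\nu(\tau_1-\tau_2-\tau_3)\big),\qquad\Omega_T(\tau)=\frac1{T^2}\sum_tw\Big(\frac tT\Big)\prod_{i=1}^3w\Big(\frac{t+\tau_i}T\Big).$$

By Lemma 1, the sum of the first three terms converges on $L$ to the right side of (1). It remains to control $R_T$. Let $q\in[3/2,2]$ and $q'=q/(q-1)$, so that $s=3-q'$.

*The weights.* The weight $\Omega_T(\tau)$ vanishes unless $|\tau|_\infty<T$. Put $\Phi(y)=\int w(x)\prod_iw(x+y_i)\,dx$. The integrand has variation bounded uniformly in $y$, so $T\Omega_T(\tau)=\Phi(\tau/T)+O(1/T)$ uniformly in $\tau$. The function $\Phi$ is bounded, and it is Lipschitz because $\int|w(x+h)-w(x)|\,dx\le C|h|$. Therefore

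$$|\Omega_T|\le C/T,\qquad|\Omega_{T+1}-\Omega_T|\le C/T^2.\tag{11}$$

*One trigonometric polynomial.* Let $\kappa_0$ be the restriction of $\kappa$ to $\{0\}$, and let $\kappa_j$ be its restriction to the shell $2^{j-1}\le|\tau|_\infty<2^j$ for $j\ge1$. Put

$$\beta_k=\sum_{j=0}^{k+1}4^{(j-k)/q'}\|\kappa_j\|_{\ell^q}.$$

Young's convolution inequality gives $\beta\in\ell^q\subset\ell^{q'}$.

Let $n=2^k$, and let $b$ be an array with $|b|\le1$ supported in $|\tau|_\infty<2n$. Define

$$c_d=\sum_{\tau_1-\tau_2-\tau_3=d}b(\tau)\kappa(\tau),\qquad f_b(\nu)=\sum_{|d|<6n}c_de(-d\nu).$$

Each of these planes contains at most $4^{j+1}$ points of shell $j$. Hölder's inequality on each plane, followed by the triangle inequality over the shells, gives $\|c\|_{\ell^q}\le Cn^{2/q'}\beta_k$.

Choose one point $\nu_j$ in each of the $n$ arcs. The map $c\mapsto(\sum_{|d|<6n}c_de(-d\nu_j))_j$ has norm at most $1$ from $\ell^1$ to $\ell^\infty$. By (3), it has norm at most $C\sqrt n$ on $\ell^2$. The Riesz-Thorin theorem bounds its norm from $\ell^q$ to $\ell^{q'}$ by $Cn^{1/q'}$. Hence

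$$\mathcal A_n(|f_b|^{q'})^{1/q'}\le Cn^{3/q'}\beta_k.\tag{12}$$

*All sample sizes.* We have

$$M_k:=\max_{n\le T\le2n}|R_T|\le|R_n|+\sum_{T=n}^{2n-1}|R_{T+1}-R_T|.$$

The map $f\mapsto\mathcal A_n(|f|^{q'})^{1/q'}$ is a monotone norm. So (11) and (12) give

$$\mathcal A_n(M_k^{q'})\le C\big(n^{3/q'-1}\beta_k\big)^{q'}=Cn^s\beta_k^{q'}.$$

If $q=3/2$, then $s=0$ and $M_k\to0$ uniformly. Otherwise (2) gives $M_k\to0$ outside an $\mathscr H^s$-null set. $\square$

## Proof of Lemma 5

For $n=2^k$, $k\ge0$, let

$$\psi_k(h)=\Big(1-\frac{|h-2n|}n\Big)_++\frac12\Big(1-\frac{|h-3n|}n\Big)_+.$$

This function rises linearly from $0$ to $1$ on $[n,2n]$ and falls linearly to $0$ on $[2n,4n]$. Thus $\sum_k\psi_k(h)=1$ for $h\ge2$. Put $\Delta_k(\nu)=\sum_h\psi_k(|h|)\mathbf C(h)e(-h\nu)$. With $I=[1,n]$, the operator $\Delta_k$ is the sum of

$$n^{-1}\,\mathbb E\big(D_{I+2n}+\tfrac12D_{I+3n}\big)\otimes D_I^*$$

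and its adjoint. Lemma 4 gives $\mathcal A_{2^k}(\|\Delta_k\|_1)\le C2^{k(1-\gamma)}$. The resulting $L^1$ and $L^\infty$ bounds show that $\|\Delta_k\|_1$ has $L^q$ norm at most $C2^{k(1-1/q-\gamma)}$. Therefore

$$\mathbf S(\nu)=\sum_{|h|\le1}\mathbf C(h)e(-h\nu)+\sum_{k\ge0}\Delta_k(\nu)$$

converges in the stated spaces, and uniformly if $\gamma>1$. It has the required Fourier coefficients. We define $\mathbf S(\nu)$ by this series wherever it converges.

Now let $\gamma\le1$ and $\eta>0$. Call a dyadic arc of length $2^{-k}$ *bad* if, on that arc, either the supremum of $\|\Delta_k\|_1$ or the average of $\sum_{j>k}\|\Delta_j\|_1$ exceeds $2^{-\eta k}$. There are at most $C2^{k(1-\gamma+\eta)}$ bad arcs of this length. The points within $2^{-k}$ of such an arc for infinitely many $k$ thus form a set of dimension at most $1-\gamma+\eta$.

At any other point $\nu$ the series converges. For $K$ large and $k>K$, the average of $\|\mathbf S(\theta)-\mathbf S(\nu)\|_1$ over $|\theta-\nu|\le2^{-k}$ is at most

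$$o(1)+2\sum_{j>K}2^{-\eta j}+C2^{-\eta k}.$$

The first term comes from the continuous partial sum up to $K$, and tends to zero as $k\to\infty$. Letting $k\to\infty$ and then $K\to\infty$ shows that $\nu$ is a Lebesgue point. Since $\eta$ is arbitrary, the dimension bound follows. $\square$

## Proof of Proposition 6

Write $[\xi]=(\int\mathbb E|\xi|^p\,dm)^{1/p}$ and $b_k=[x_k]=[y_k]$. Each $b_k$ is finite.

*Step 1: reduction to the lengths $n_k$.* Since $n_0=1$ and $n_{k+1}\le3n_k$, a greedy decomposition splits any interval of length $N$ into intervals of lengths $n_k\le N$, each length occurring at most twice. The square roots of these lengths sum to at most $C\sqrt N$. Combining this with Abel summation gives, for any interval $I\subset[1,T]$,

$$\Big\|\sum_{t\in I}w(t/T)Z(t)e(-t\nu)\Big\|\le C\sqrt{|I|}\sum_l\omega_l\xi_l.\tag{13}$$

Here each $\xi_l$ is a time translate of some $x_k$. The weights $\omega_l\ge0$ are deterministic, do not depend on $\nu$, and sum to at most $1$.

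*Step 2: proof of (a).* Fix vectors $h_i$ and put $\zeta_T=\sum_i\operatorname{Re}\langle F_T^{w_i}(\nu),h_i\rangle$. By Lemma 1, for $m$-almost every $\nu$, $\mathbb E\zeta_T^2$ converges to the variance $v(\nu)$ of the corresponding Gaussian functional.

Fix an integer $M$. Divide $[1,T]$ into $M$ intervals of nearly equal length, and delete the last $\lfloor\sqrt T\rfloor$ points of each. Write $\zeta_T=\sum_{j=1}^M\zeta_{T,j}+R$, where $R$ collects the deleted points. By (13),

$$[\zeta_{T,j}]\le CM^{-1/2},\qquad[R]\le CMT^{-1/4}.$$

Put $v_j=\mathbb E\zeta_{T,j}^2$ and $\alpha'=\alpha_{\lfloor\sqrt T\rfloor}$. By (4) and Hölder's inequality, the covariance of two different blocks has $L^1(m)$ norm at most $C(\alpha')^{1-2/p}$. Hence $\sum_jv_j\to v$ in $m$-measure. Repeated use of (4) also gives

$$\Big|\mathbb E\exp\Big(i\sum_j\zeta_{T,j}\Big)-\prod_j\mathbb E\exp(i\zeta_{T,j})\Big|\le CM\alpha'.$$

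With $p_0=\min(p,3)$, Taylor's formula gives $|\mathbb E\exp(i\zeta_{T,j})-\exp(-v_j/2)|\le C\,\mathbb E|\zeta_{T,j}|^{p_0}$. Consequently

$$\limsup_T\int\big|\mathbb E\exp(i\zeta_T)-\exp(-v/2)\big|\,dm\le CM^{1-p_0/2}.$$

Since $M$ is arbitrary, the left side is zero.

Every subsequence therefore has a further subsequence along which, for $m$-almost every $\nu$, the characteristic functionals converge on a countable dense set of $(h_i)$. The covariance operators converge in trace norm by Lemma 1, so the laws are tight. They thus converge weakly to the Gaussian law along this subsequence. Bounded convergence proves (a).

*Step 3: boundedness under the hypothesis of (b).* Let $z_k$ be $n_{k-r}^{-1/2}$ times the norm of the transform over the gap between $I_k$ and $J_k$. For $k\ge r$ it has the law of $x_{k-r}$, and

$$x_{k+1}\le2^{-1/2}\max(x_k,y_k)+\min(x_k,y_k)+2^{-r/2}z_k.\tag{14}$$

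We have $\max(x,y)^p\le x^p+y^p$ and $\min(x,y)^p\le x^{p-1}y$. Also $\mathbb Ey_k\le\sigma$. Hence, with $B_k=\max_{0\le j\le k}b_j$,

$$b_{k+1}\le\rho B_k+\Big(B_k^{p-1}[\sigma]+\sup_j\int\varepsilon_j\,dm\Big)^{1/p}.$$

The right side increases with $B_k$, and it is at most $B_k$ once $B_k$ exceeds a fixed constant. Thus $B:=\sup_kb_k<\infty$, and (a) applies.

*Step 4: uniform integrability.* For a sequence $\xi=(\xi_k)$ of nonnegative variables, define

$$\mathcal U(\xi)=\lim_{K\to\infty}\limsup_{k\to\infty}\,[(\xi_k-K)_+].$$

This functional is monotone, positively homogeneous, subadditive and invariant under shifts of the index. Moreover $\mathcal U(x)\le B$ and $\mathcal U(\max(x,y))\le2^{1/p}\mathcal U(x)$.

For the minimum, write $(y_k-K)_+=y_k-y_k\wedge K$ to obtain

$$\begin{aligned}\mathbb E(\min(x_k,y_k)-K)_+^p&\le\mathbb E\,x_k^{p-1}(y_k-K)_+\\&\le\mathbb Ex_k^{p-1}\,\mathbb E(y_k-K)_++\varepsilon_k+|\operatorname{Cov}(x_k^{p-1},y_k\wedge K)|.\end{aligned}$$

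By (4) and Hölder's inequality, the last term has $m$-integral at most $CKB^{p-1}\alpha_{n_{k-r}}^{1/p}$, which tends to zero as $k\to\infty$. Next, $\mathbb E(y_k-K)_+\le\min(\sigma,\sigma^2/K)$. The first term therefore has integral at most $B^{p-1}[\min(\sigma,\sigma^2/K)]$, which tends to zero as $K\to\infty$. It follows that $\mathcal U(\min(x,y))=0$.

Now (14) gives $\mathcal U(x)\le\rho\,\mathcal U(x)$, so $\mathcal U(x)=0$. Since each $b_k$ is finite, $\sup_k[(x_k-K)_+]\to0$ as $K\to\infty$. By (13) and convexity, the family $\|F_T^w\|^p$, $T\ge1$, is uniformly integrable under $m\otimes\mathbb P$ for every taper.

Finally, $\mathbb E\|G^w(\nu)\|^p\le C(\operatorname{Tr}\mathbf S(\nu))^{p/2}\le C\sigma(\nu)^p$ is $m$-integrable. Truncating $g$ continuously outside a large ball therefore changes both sides of (6) by an amount that is small in $L^1(m)$, uniformly in $T$. Part (a) applies to the truncated function, which proves (b). $\square$
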